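\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An Elementary Proof of the Shannon Bounds on Lossy Gray-Wyner Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sula and Gastpar bounded the common rate of the lossy Gray-Wyner network from above and below in terms of the private sum-rate $R_p$. Their bounds hold for any pair of unit-variance sources that are not perfectly correlated, at equal mean-squared errors $\Delta\le e^{-R_p}$. A short, self-contained proof of these bounds is given. For the lower bound, each source is mapped monotonically to a Gaussian variable, and the chain rule for entropy is applied in two ways. No Gaussian optimality theorem, hypercontractive inequality or Lagrange multiplier is needed. The upper bound uses only the classical Gaussian test channel.
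\end{abstract}

\section{Introduction}
In the network of Gray and Wyner~\cite{GW}, one encoder describes a pair $(X,Y)$ to two decoders, using one shared link and two private links. The optimal rates are given by a nonconvex optimization over an auxiliary variable $W$. For Gaussian sources, this optimization was solved in part in~\cite{XLC,VAR}, and the trade-off between the common rate and the private sum-rate was found in~\cite{SG-Gauss}. Sula and Gastpar~\cite[Theorem~2]{SG} then gave upper and lower bounds on the trade-off for non-Gaussian sources; see also~\cite[Theorem~7]{GS}.

The difficult half is the lower bound. The proof in~\cite{SG} passes to a Lagrangian and imports two results from~\cite{SG-Gauss}. One is a Gaussian optimality theorem, based on the factorization of convex envelopes~\cite{GN}. The other solves an optimization over covariance matrices. The multiplier is then optimized. The proof in~\cite{GS} likewise rests on inequalities of Brascamp-Lieb type. For Gaussian sources, Yu~\cite{Yu} obtained the whole rate region by another route, which relies on hypercontractivity. Our contributions are as follows:
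\begin{itemize}
\item We prove the lower bound of~\cite{SG}, for unit variances and correlation $|\rho|<1$, from the chain rule, Jensen's inequality and $a+b\ge2\sqrt{ab}$. The conditional densities need not be smooth or positive, and there is no approximation step.
\item We prove the upper bound in both of its ranges with one construction, and without a distortion allocation argument.
\end{itemize}

The theorem is due to Sula and Gastpar, and the basic device is also borrowed. Monotone transport, followed by the arithmetic-geometric mean inequality for a Jacobian, is Barthe's method for the sharp Young inequality~\cite{Barthe}. Closest to our argument is Rioul's proof of the entropy power inequality~\cite{Rioul}, which transports two independent variables to Gaussians and conditions on a linear combination; see also~\cite{Courtade}. Our step is to apply this device to a \emph{dependent} pair. The transported pair is then not jointly Gaussian, but only its correlation coefficient enters the estimates, and this number can be eliminated between two inequalities.

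\subsection{Organization}
Section~\ref{sec:problem} defines the trade-off. Section~\ref{sec:tools} gives the two tools that we use and the conditional Shannon bounds that they imply. Section~\ref{sec:main} states the theorem and the entropy inequality behind it. Sections~\ref{sec:gauss} and~\ref{sec:additive} recover the two known families for which the lower bound is exact. All proofs are in the appendices.

\section{Problem Statement}\label{sec:problem}
Let $X$ and $Y$ be real random variables with unit variances and correlation coefficient $\rho$. The first decoder reproduces $X$ and the second reproduces $Y$, each within mean-squared error $\Delta>0$. The conditional rate-distortion function is
\begin{align}
R_{X|W}(\Delta):=\inf_{\hat X:\,\E[(X-\hat X)^2]\le\Delta} I(X;\hat X|W).
\end{align}
For a private sum-rate $R_p\ge0$, the characterization in~\cite{GW} leads to the least common rate
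\begin{align}\label{eq:Rc}
R_c(R_p):=\inf_{W:\,R_{X|W}(\Delta)+R_{Y|W}(\Delta)\le R_p} I(X,Y;W).
\end{align}
As in~\cite{SG}, we take \eqref{eq:Rc} as the object of study. The alphabet of $W$ is unrestricted.

Logarithms are natural, and $\log^+x:=\max\{\log x,0\}$. The entropy powers of a scalar and of a pair are
\begin{align}
N(X|W):=\frac{e^{2h(X|W)}}{2\pi e},\quad N(X,Y|W):=\frac{e^{h(X,Y|W)}}{2\pi e},
\end{align}
and similarly without conditioning. We take differential entropies only of variables with finite second moments, so they lie in $[-\infty,\infty)$. When there is no (conditional) density, $h=-\infty$ and $N=0$.

\section{Shannon Bounds on the Conditional Rate-Distortion}\label{sec:tools}
The first tool is the maximum entropy property of the Gaussian law, combined with a monotone change of variable.

\begin{lemma}\label{lem:slope}
Let $\xi$ be a real random variable with $h(\xi|T)$ finite. Let $\varphi_t(x)$ be jointly measurable and nondecreasing in $x$ on an open interval $J_t$, where $\xi\in J_T$ almost surely. Suppose that $\eta:=\varphi_T(\xi)$ has a finite second moment, and that $\varphi_T'(\xi)\ge L>0$ almost surely for a random variable $L$ with $\E|\log L|<\infty$. Then
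\begin{align}\label{eq:slope}
N(\xi|T)\le \E[\eta^2]\,e^{-2\E[\log L]}.
\end{align}
\end{lemma}
The choice $\varphi_t(x)=x-c(t)$ and $L=1$ gives the familiar bound
\begin{align}\label{eq:maxent}
N(\xi|T)\le\E[(\xi-c(T))^2],
\end{align}
which is trivial when $h(\xi|T)=-\infty$. The second tool is the classical Gaussian test channel.

\begin{lemma}\label{lem:test}
Let $\xi$ be a function of $(T_1,T_2)$ with $\E[\xi^2]=\sigma^2<\infty$, and let $0<d\le\sigma^2$. Let $G\sim\mathcal N(0,1)$ be independent of $(T_1,T_2)$, and set
\begin{align}
\hat\xi:=a\xi+\sqrt{ad}\,G,\qquad a:=1-d/\sigma^2 .
\end{align}
Then $\E[(\xi-\hat\xi)^2]=d$ and $I(T_1;\hat\xi|T_2)\le\frac12\log(\sigma^2/d)$.
\end{lemma}

Together they yield the conditional Shannon bounds, which correspond to~\cite[Lemma~1]{SG}.

\begin{corollary}\label{cor:shannon}
For every $W$,
\begin{align}\label{eq:SLB}
N(X|W)\le\Delta\, e^{2R_{X|W}(\Delta)}.
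\end{align}
If $\E[(X-c(W))^2]=\sigma^2\in[\Delta,\infty)$ for some function $c$, then
\begin{align}\label{eq:SUB}
R_{X|W}(\Delta)\le\tfrac12\log(\sigma^2/\Delta).
\end{align}
\end{corollary}
These three statements are proved in Appendix~\ref{app:tools}.

\section{Main Result}\label{sec:main}
Write
\begin{align}
D:=\Delta e^{R_p},\quad \delta:=1-|\rho|,\quad m:=\min\{D,\delta\}.
\end{align}
The two ranges of~\cite{SG} are the two cases of
\begin{align}
m(2D-m)=\begin{cases}
(1-|\rho|)\left(2\Delta e^{R_p}+|\rho|-1\right), & D\ge\delta,\\
\Delta^2e^{2R_p}, & D\le\delta.
\end{cases}
\end{align}

\begin{theorem}[Sula and Gastpar~\cite{SG}]\label{thm:main}
Let $X$ and $Y$ have unit variances and correlation coefficient $|\rho|<1$, with an otherwise arbitrary joint law. If $\Delta>0$, $R_p\ge0$ and $D\le1$, then
\begin{align}\label{eq:main}
\frac12\log^+\frac{N^2(X,Y)}{m(2D-m)}\le R_c(R_p)\le\frac12\log^+\frac{1-\rho^2}{m(2D-m)}.
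\end{align}
\end{theorem}

The lower bound comes from the following inequality. It takes the place of both imported results and of the Lagrangian argument in~\cite{SG}.

\begin{lemma}\label{lem:key}
Let $D,\delta>0$ and $m=\min\{D,\delta\}$. If $X$ and $Y$ have finite second moments and
\begin{align}
\E[(X-Y)^2]\le2\delta,\qquad N(X|W)N(Y|W)\le D^2,
\end{align}
then $N^2(X,Y|W)\le m(2D-m)$.
\end{lemma}
Appendix~\ref{app:lower} proves Lemma~\ref{lem:key} and the lower bound. Appendix~\ref{app:upper} proves the upper bound.

\begin{remark}\label{rem:sign}
Centering the sources, or replacing $Y$ by $-Y$, changes neither $R_c(R_p)$ nor $N(X,Y)$. In the proofs we therefore assume zero means and $\rho\ge0$.
\end{remark}

\begin{remark}
The statement in~\cite{SG} has $\rho$ in place of $|\rho|$ and is to be read for $\rho\ge0$; the absolute values appear in~\cite{GS}. Without them, the upper bound would fail for Gaussian sources with $\rho<0$ and $\delta<D<1$, by Corollary~\ref{cor:gauss} below and $\delta(2D-\delta)<D^2$. At $|\rho|=1$, both quotients in \eqref{eq:main} are of the form $0/0$.
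\end{remark}

\section{Jointly Gaussian Source}\label{sec:gauss}
A Gaussian pair has $N^2(X,Y)=1-\rho^2$, so the two sides of \eqref{eq:main} agree. Hence the argument below is also an elementary proof of the Gaussian trade-off of~\cite{SG-Gauss}.

\begin{corollary}\label{cor:gauss}
Under the assumptions of Theorem~\ref{thm:main}, if $(X,Y)$ is jointly Gaussian, then
\begin{align}
R_c(R_p)=\frac12\log\frac{1-\rho^2}{m(2D-m)}.
\end{align}
\end{corollary}

\section{Additive Gaussian ``Channel'' Source}\label{sec:additive}
Let $X=\theta+Z_x$ and $Y=\theta+Z_y$. Here $\theta$ has any law with mean zero and variance $\sigma_\theta^2$. It is independent of the centered Gaussian pair $(Z_x,Z_y)$, whose variances are $1-\sigma_\theta^2$ and whose covariance is $\rho-\sigma_\theta^2$. The next statement is also from~\cite{SG}.

\begin{corollary}\label{cor:additive}
For this source, if $\sigma_\theta^2\le\rho<1$ and $\Delta\le D\le1-\sigma_\theta^2$, then the lower bound in \eqref{eq:main} holds with equality.
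\end{corollary}
Appendix~\ref{app:additive} gives the proof, using the noise splitting of~\cite{SG}.

\appendices

\section{Proof of Lemmas~\ref{lem:slope} and~\ref{lem:test} and Corollary~\ref{cor:shannon}}\label{app:tools}

\subsection{Lemma~\ref{lem:slope}}
Fix $\sigma^2>\E[\eta^2]$. Let $\gamma$ and $\Gamma$ be the density and distribution function of $\mathcal N(0,\sigma^2)$, and let $p(x|t)$ be the conditional density of $\xi$. The function $\Gamma\circ\varphi_t$ is nondecreasing with values in $[0,1]$. By Lebesgue's theorem on monotone functions, its derivative $\gamma(\varphi_t)\varphi_t'$ exists almost everywhere and has integral at most $1$ over $J_t$. Therefore
\begin{align}
0&\ge\log\E\left[\frac{\gamma(\eta)\,\varphi_T'(\xi)}{p(\xi|T)}\right]
\ge\E\left[\log\frac{\gamma(\eta)\,L}{p(\xi|T)}\right]\label{eq:jensen}\\
&\ge h(\xi|T)+\E[\log L]-\tfrac12\log(2\pi e\sigma^2),\label{eq:expand}
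\end{align}
where the second step in \eqref{eq:jensen} uses $\varphi_T'(\xi)\ge L$ and Jensen's inequality, and \eqref{eq:expand} uses $\E[\eta^2]<\sigma^2$. Letting $\sigma^2$ decrease to $\E[\eta^2]$ gives \eqref{eq:slope}.

\subsection{Lemma~\ref{lem:test}}
The error is $(1-a)^2\sigma^2+ad=d$. If $a=0$, then $\hat\xi=0$ and the information vanishes. Otherwise $\E[\hat\xi^2]=a\sigma^2$, and \eqref{eq:maxent} gives
\begin{align}
I(T_1;\hat\xi|T_2)=h(\hat\xi|T_2)-h(\sqrt{ad}\,G)\le\frac12\log\frac{a\sigma^2}{ad}.
\end{align}

\subsection{Corollary~\ref{cor:shannon}}
For \eqref{eq:SLB} we may assume that $h(X|W)$ is finite. If $\E[(X-\hat X)^2]\le\Delta$, then \eqref{eq:maxent} gives
\begin{align}
N(X|W)\,e^{-2I(X;\hat X|W)}=N(X|\hat X,W)\le\Delta,
\end{align}
and we take the infimum of $I(X;\hat X|W)$. For \eqref{eq:SUB}, apply Lemma~\ref{lem:test} with $(T_1,T_2)=(X,W)$, $\xi=X-c(W)$ and $d=\Delta$, and take $\hat X=c(W)+\hat\xi$.

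\section{Proof of Lemma~\ref{lem:key} and the Lower Bound}\label{app:lower}
If $h(X,Y|W)=-\infty$, Lemma~\ref{lem:key} is trivial. We assume that it is finite. By the chain rule, every entropy in the next two subsections is then finite.

\subsection{Making the marginals Gaussian}
Let $p(x|w)$ and $F(x|w)$ be the conditional density and distribution function of $X$, and let $\Phi$ be the standard Gaussian distribution function. Define
\begin{align}
f_w(x):=\Phi^{-1}(F(x|w))
\end{align}
on the open interval where $0<F(x|w)<1$. This interval contains $X$ almost surely given $W=w$. Define $g_w$ from $Y$ in the same way. Both maps are nondecreasing, and each of
\begin{align}
U:=f_W(X),\qquad V:=g_W(Y)
\end{align}
is standard Gaussian. Put $r:=\E[UV]\in[-1,1]$, and denote the slopes by $A:=f_W'(X)$ and $B:=g_W'(Y)$.

Differentiating $\Phi(f_w(x))=F(x|w)$ gives $A=p(X|W)/\Phi'(U)>0$ almost surely. So $\log A$ is integrable, with mean $\frac12\log(2\pi e)-h(X|W)$. The same holds for $B$, and thus
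\begin{align}\label{eq:AB}
e^{-2\E[\log A]}=N(X|W),\quad e^{-2\E[\log B]}=N(Y|W).
\end{align}

\subsection{Two uses of the chain rule}
First condition on $(Y,W)$. Then $U-rV$ is a nondecreasing function of $X$ with slope $A$, and its second moment is $1-r^2$. Hence
\begin{align}
N^2(X,Y|W)&=N(Y|W)\,N(X|Y,W)\nonumber\\
&\le N(Y|W)\,(1-r^2)\,N(X|W)\label{eq:one-a}\\
&\le D^2(1+r)(1-r),\label{eq:one}
\end{align}
where \eqref{eq:one-a} follows from Lemma~\ref{lem:slope} with $L=A$ and from \eqref{eq:AB}.

Next condition on $(X-Y,W)=(z,w)$. Then
\begin{align}
U+V=f_w(X)+g_w(X-z)
\end{align}
is a nondecreasing function of $X$ on the open interval where both terms are defined. Its slope is $A+B\ge2\sqrt{AB}$, and the second moment of $U+V$ is $2(1+r)$. Hence
\begin{align}
N^2(X,Y|W)&=N(X-Y|W)\,N(X|X-Y,W)\label{eq:two-a}\\
&\le2\delta\cdot2(1+r)\cdot\tfrac14\sqrt{N(X|W)N(Y|W)}\label{eq:two-b}\\
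&\le D(1+r)\,\delta,\label{eq:two}
\end{align}
where \eqref{eq:two-a} is the chain rule after the volume-preserving map $(x,y)\mapsto(x-y,x)$; and \eqref{eq:two-b} follows from \eqref{eq:maxent} for the first factor, and from Lemma~\ref{lem:slope} with $L=2\sqrt{AB}$ and \eqref{eq:AB} for the second.

\subsection{Eliminating $r$}
Let $s:=\min\{D(1-r),\delta\}$, so that $0\le s\le\delta$ and $D(1+r)\le2D-s$. Together, \eqref{eq:one} and \eqref{eq:two} give
\begin{align}
N^2(X,Y|W)\le D(1+r)\,s\le s(2D-s)\le m(2D-m).
\end{align}
The last step holds because the parabola $s(2D-s)$ peaks at $s=D$, so that its maximum over $s\le\delta$ is at $s=m$. This proves Lemma~\ref{lem:key}.

\subsection{Lower bound in Theorem~\ref{thm:main}}
The bound is zero if $N(X,Y)=0$, so let $h(X,Y)$ be finite. By Remark~\ref{rem:sign}, $\E[(X-Y)^2]=2\delta$. For any $W$ that is feasible in \eqref{eq:Rc}, applying \eqref{eq:SLB} to $X$ and to $Y$ gives
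\begin{align}
N(X|W)N(Y|W)\le\Delta^2e^{2R_p}=D^2.
\end{align}
Lemma~\ref{lem:key} now yields
\begin{align}
I(X,Y;W)=\frac12\log\frac{N^2(X,Y)}{N^2(X,Y|W)}\ge\frac12\log\frac{N^2(X,Y)}{m(2D-m)}.
\end{align}
Since mutual information is nonnegative, $\log$ may be replaced by $\log^+$.

\section{Proof of the Upper Bound}\label{app:upper}
The variables $S:=(X+Y)/\sqrt2$ and $M:=(X-Y)/\sqrt2$ are uncorrelated, with variances $2-\delta$ and $\delta$. We have $0<m\le\delta$ and $0<2D-m\le2-\delta$. The last inequality reads $D\le1$ when $m=\delta$, and follows from $D\le\delta\le1$ when $m=D$.

Apply Lemma~\ref{lem:test}, with independent noises, to $S$ with $d=2D-m$ and to $M$ with $d=m$. For $W:=(\hat S,\hat M)$ we obtain
\begin{align}
I(X,Y;W)&=I(X,Y;\hat S)+I(X,Y;\hat M|\hat S)\\
&\le\frac12\log\frac{2-\delta}{2D-m}+\frac12\log\frac{\delta}{m}\\
&=\frac12\log\frac{1-\rho^2}{m(2D-m)}.
\end{align}
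The errors $S-\hat S$ and $M-\hat M$ are uncorrelated. So $(\hat S+\hat M)/\sqrt2$ estimates $X$, and $(\hat S-\hat M)/\sqrt2$ estimates $Y$, with mean-squared error $\frac12\big((2D-m)+m\big)=D\ge\Delta$. By \eqref{eq:SUB}, each of $R_{X|W}(\Delta)$ and $R_{Y|W}(\Delta)$ is at most $\frac12\log(D/\Delta)=R_p/2$. Thus $W$ is feasible in \eqref{eq:Rc}, which completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Corollary~\ref{cor:additive}}\label{app:additive}
The covariance matrix of $(Z_x,Z_y)$ has eigenvalues $1+\rho-2\sigma_\theta^2$ and $\delta$, along $(1,1)$ and $(1,-1)$. These are at least $2D-m$ and $m$, respectively. For the first one, use $D\le1-\sigma_\theta^2$ when $m=\delta$, and $\sigma_\theta^2\le\rho$ when $m=D$.

The source can therefore be realized as $(X,Y)=W+E$, where $E$ is a centered Gaussian vector that is independent of $W$ and has variances $2D-m$ and $m$ in these two directions. Both coordinates of $E$ have variance $D$, so $W$ is feasible by \eqref{eq:SUB}. Finally,
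\begin{align}
I(X,Y;W)=h(X,Y)-h(E)=\frac12\log\frac{N^2(X,Y)}{m(2D-m)},
\end{align}
which matches the lower bound in \eqref{eq:main}.

\end{document}
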